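\documentclass{article}

\usepackage{amsmath, amssymb, amsthm, fullpage}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\rms}{\mathrm{rms}}
\renewcommand{\epsilon}{\varepsilon}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Deterministic sparse attention for all inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sparse transformers avoid the quadratic cost of attention by restricting it to a fixed graph, often an expander.
These models are universal approximators, but this does not say whether a sparse layer computes nearly the same function as the dense layer with the same weights.
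We characterize the fixed masks that do so on every input, in root mean square over the tokens, and determine how their degree must grow with the bound $B$ on the product of query and key norms.
Every Ramanujan graph achieves error $\epsilon$ at degree $e^{4B/\sqrt3}\,\mathrm{poly}(B)/\epsilon^2$, independently of the context length and the head dimension.
This improves the degree $e^{4B}/\epsilon^2$ that follows from known universal matrix sparsifiers, and the exponent $4/\sqrt3$ is the best that a spectral gap can guarantee.
We then construct deterministic masks of degree $e^{2B}\,\mathrm{poly}(B,1/\epsilon)$ and prove that no mask has a smaller exponent.
The spectral bound extends to causal attention and to deep networks.
The main tool is a sharp estimate for a factorization norm of softmax matrices.
\end{abstract}

\section{Introduction}

Long documents, genomes and large graphs contain too many tokens for a transformer \cite{vaswani} to compare every pair.
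A common remedy is to fix a sparse graph in advance and let each token attend only to its neighbors \cite{child}.
BigBird \cite{bigbird} includes random edges in this graph and Exphormer \cite{exphormer} includes an expander, on the grounds that such graphs approximate the complete graph spectrally.

An attention head takes queries $q_i$, keys $k_j$ and values $v_j$, for $i,j\in[n]$.
A \emph{mask} is a nonnegative matrix $W$ with row sums one, and its \emph{degree} is the average number of nonzero entries in a row.
Dense and masked attention return
\begin{equation}\label{eq:attention}
y_i=\frac{\sum_j e^{\langle q_i,k_j\rangle}v_j}{\sum_j e^{\langle q_i,k_j\rangle}},
\qquad
y^W_i=\frac{\sum_j W_{ij}e^{\langle q_i,k_j\rangle}v_j}{\sum_j W_{ij}e^{\langle q_i,k_j\rangle}}.
\end{equation}
We call the input \emph{$B$-bounded} if $\|q_i\|\le B$, $\|k_j\|\le1$ and $\|v_j\|\le 1$ for all $i,j$.
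Under query--key normalization \cite{henry}, $B$ is the inverse temperature.
Since the weights are trained after the mask is chosen, the input of a head cannot be assumed independent of the mask.
We therefore study
\begin{equation}\label{eq:err}
\err_B(W)=\sup\Big(\frac1n\sum_{i=1}^n\|y_i^W-y_i\|^2\Big)^{1/2},
\end{equation}
where the supremum is over all $B$-bounded inputs in all dimensions.
Some averaging over tokens is unavoidable, because the few values seen by any one token can differ from all the others.
We ask which masks make \eqref{eq:err} small, and how sparse they can be.

The existing theory of fixed masks mainly concerns universal approximation \cite{yun,bigbird,exphormer}, which allows new weights and a much larger network.
Random features and sampling \cite{performer,kdeformer} approximate a given layer, and are analyzed by drawing the randomness after the input or the dimension is fixed.
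The polynomial method \cite{alman} is deterministic, but it replaces softmax by a low-rank kernel whose rank grows with the head dimension.
Without a bound on the norms, subquadratic approximation is conditionally impossible \cite{alman,haverbeck}.

The nearest results come from deterministic matrix approximation.
Heiman, Schechtman and Shraibman \cite{hss} combined the spectral gap with factorization norms to complete matrices from a fixed pattern of entries.
Bhattacharjee et al.\ \cite{bdm} showed that one expander sparsifies every positive semidefinite matrix with bounded entries.
Applied to the exponential kernel, these arguments give $\err_B\le\epsilon$ at degree $O(e^{4B}/\epsilon^2)$, and we know of no better deterministic bound.
The constant in the exponent matters: when $B$ is proportional to $\log n$, it sets the power of $n$ in the cost of the layer.

We find the exact exponent, both for spectral guarantees and for arbitrary masks.
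We begin with two structural estimates for softmax matrices.
The first shows that Ramanujan graphs attain the exponent $4/\sqrt3\approx2.31$, and we give nearly Ramanujan graphs that do no better.
The second leads to a deterministic construction with exponent $2$, which matches a lower bound for all masks.
We also show that expansion is necessary, up to a small set of keys, and we treat causal and deep models.
App.~\ref{sec:notation} collects the notation and the standard facts that we use.

\section{Theoretical results}

\subsection{Attention matrix properties}

It is convenient to allow $a$ queries and $b$ keys, with $a\ne b$.
The \textbf{attention matrix} of an input is
\[
A_{ij}=\frac{e^{\langle q_i,k_j\rangle}}{Z(q_i)},
\qquad
Z(q)=\frac1b\sum_{j=1}^b e^{\langle q,k_j\rangle}.
\]
Each row of $A$ has mean one, and $A_{ij}\le e^{2B}$ for a $B$-bounded input.
We measure $A$ by the \textbf{factorization norm}
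\[
\gamma(A)=\inf\Big\{\max_i\|\alpha_i\|\cdot\Big(\frac1b\sum_j\|\beta_j\|^2\Big)^{1/2}
\;\Big|\; A_{ij}=\langle\alpha_i,\beta_j\rangle\Big\},
\]
where the vectors lie in any Hilbert space.
Factoring the numerator and using $Z\ge e^{-B}$ gives $\gamma(A)\le e^{2B}$.
This is wasteful, since the numerator is hardest to factor when the queries point in many directions, while $Z$ is smallest when they point in one.
The next lemma quantifies this tradeoff, and the theorem records its consequences (proofs in Apps.~\ref{pf:cells} and \ref{pf:norm}):

\begin{lemma}\label{lem:cells}
The queries of a $B$-bounded input can be partitioned into at most $2(B+1)^2$ cells with the following property.
Each cell has a number $t\in[0,B]$ and a vector $u$ with $\|u\|\in\{0,1\}$ such that every query $q$ in the cell satisfies
\[
t\le\langle q,u\rangle\le t+1
\quad\text{and}\quad
Z(tu)\le e\,Z(q).
\]
\end{lemma}

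\begin{theorem}\label{thm:norm}
The attention matrix of every $B$-bounded input satisfies:
\begin{enumerate}
\item $\gamma(A)\le\Gamma(B):=32(B+2)^2e^{2B/\sqrt3}$.\label{claim:gamma}
\item $\frac1b\sum_{j}\max_iA_{ij}\le15(B+1)^2e^{B}$.\label{claim:envelope}
\end{enumerate}
\end{theorem}

The quantity in Claim~\ref{claim:envelope} is the total sensitivity of \cite{langberg}.
Neither bound depends on the number of tokens or on the dimension.

\subsection{Spectral masks}

For an $n\times n$ mask let $\lambda(W)=\|W-J/n\|$, where $J$ is the all-ones matrix.
If $W$ is the normalized adjacency matrix of a regular graph, this is its second singular value.
Theorem~\ref{thm:norm} turns a spectral gap into a guarantee for all inputs (proof in App.~\ref{pf:spectral}):

\begin{theorem}\label{thm:spectral}
For every mask $W$ and every input with $\|v_j\|\le1$,
\[
\|y^W-y\|_{\rms}\le2\lambda(W)\gamma(A).
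\]
In particular,
\begin{equation}\label{eq:spectral}
\err_B(W)\le64(B+2)^2e^{2B/\sqrt3}\,\lambda(W).
\end{equation}
\end{theorem}

A $d$-regular Ramanujan graph has $\lambda(W)\le2/\sqrt d$, so it achieves error $\epsilon$ at degree
\[
d=O\left(\frac{(B+2)^4e^{4B/\sqrt3}}{\epsilon^2}\right).
\]
For $B=o(\log n)$ this gives vanishing error with $n^{1+o(1)}$ query--key pairs.

Expansion is also necessary.
The case $B=0$ asks only that $W$ compute averages, and the next result shows that this test decides every $B$ (proof in App.~\ref{pf:converse}):

\begin{theorem}\label{thm:converse}
Every mask satisfies
\[
\err_0(W)\le\err_B(W)\le2e^{2B}\err_0(W)
\quad\text{and}\quad
\err_0(W)\le\lambda(W).
\]
Conversely, for every $\eta\in(0,1)$ one can delete at most $\eta n$ columns of $W-J/n$ so that the remaining matrix has norm at most $\err_0(W)/\sqrt\eta$.
\end{theorem}

The exponent in \eqref{eq:spectral} cannot be lowered, even for graphs within a constant factor of the Ramanujan bound (proof in App.~\ref{pf:sharp}):

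\begin{theorem}\label{thm:sharp}
Let $B\ge4$ and $\tau=\lfloor e^{4B/(3\sqrt3)}\rfloor$.
Take integers $s\ge\tau$ and $g\ge60s$, and set $d=s^2\tau$ and $n=gs\tau$.
To any $d$-regular bipartite Ramanujan graph between $n$ queries and $n$ keys, one can add $s\le\sqrt d$ edges per query so that the resulting mask satisfies
\[
\lambda(W)\le\frac3{\sqrt d}
\quad\text{and}\quad
\err_B(W)\ge\frac{e^{2B/\sqrt3}}{12\sqrt d}.
\]
\end{theorem}

Together with Theorem~\ref{thm:spectral}, the input used in the proof has $\gamma(A)\ge e^{2B/\sqrt3}/72$.
Claim~\ref{claim:gamma} of Theorem~\ref{thm:norm} is therefore sharp up to its polynomial factor.

\subsection{Masks with the optimal exponent}

For general masks the lower bound has exponent $2$ (proof in App.~\ref{pf:lower}):

\begin{theorem}\label{thm:lower}
Every mask of degree at most $d\le n/32$ satisfies
\[
\err_B(W)\ge\frac1{36}\min\Big\{1,\frac{e^B}{\sqrt d}\Big\}.
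\]
This holds even if the queries, keys and values are restricted to be scalars.
\end{theorem}

By Theorem~\ref{thm:sharp}, matching this exponent requires more than a spectral gap.
We compose a large expander with a small graph found by exhaustive search, a plan familiar from the construction of lossless expanders \cite{crvw,crt,golowich}.

\begin{definition}[Composed mask]\label{def:composed}
Let $G$ be a $K$-regular bipartite graph between $g$ \emph{hubs} and $g$ \emph{sites}.
Let $D\ge1$, $a=K^D$ and $n=ga$, and let $W^{\mathrm{in}}$ be an $a\times Da$ mask.
Index the $n$ keys by the pairs consisting of a site and an ordered $D$-tuple of edges at that site, with repetition allowed.
Place each key on the lists of the $D$ hubs at the other ends of its edges, so that each list has $Da$ entries, counted with multiplicity.
Assign $a$ queries to each hub, and connect them to its list using $W^{\mathrm{in}}$, adding the weights of repeated keys.
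\end{definition}

Claim~\ref{claim:envelope} of Theorem~\ref{thm:norm} is used twice.
Up to polynomial factors, it shows that $D=e^B$ suffices, and then that $W^{\mathrm{in}}$ needs degree only $e^{2B}+e^BD$.
We obtain the following (proof in App.~\ref{pf:optimal}):

\begin{theorem}\label{thm:optimal}
For all $B\ge0$, $\epsilon\in(0,1)$ and $n$, there is a mask $W$ with $\err_B(W)\le\epsilon$ and at most
\[
C(B+1)^9\epsilon^{-16}e^{2B}
\]
nonzero entries in each row, where $C$ is an absolute constant.
For fixed $B$ and $\epsilon$, it can be computed deterministically in time polynomial in $n$.
\end{theorem}

Fix $\epsilon<1/36$ and let $B=\beta\log n$.
Theorems~\ref{thm:lower} and \ref{thm:optimal} show that the least degree achieving error $\epsilon$ is $n^{\min\{2\beta,1\}+o(1)}$.
Thus a fixed mask with a subquadratic number of edges exists if and only if $\beta<1/2$.
The spectral bound \eqref{eq:spectral} reaches $\beta<\sqrt3/4$, and the earlier arguments reach $\beta<1/4$.

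\section{Causal and Deep Transformers}

In causal attention the positions are $0,1,\dots,n-1$ and the sums in \eqref{eq:attention} run over $j\le i$.
If the coefficient of $2^s$ in the binary expansion of $i$ is one, let $I_s(i)$ be the dyadic interval of length $2^s$ just before the one containing $i$.
These intervals partition $\{0,\dots,i-1\}$.

Fix $d\ge3$ and $r=\lceil\log_2d\rceil+1$, and let $W^{(s)}$ be the mask of a $d$-regular bipartite Ramanujan graph with $2^s$ vertices on each side.
Let position $i$ attend to itself with weight one.
For each interval $I_s(i)$ with $s>\lfloor\log_2i\rfloor-r$, let it attend to $j\in I_s(i)$ with weight
$2^sW^{(s)}_{i\bmod2^s,\;j\bmod2^s}$.
After normalizing the rows, this defines a single causal mask $W$ for all context lengths (proof in App.~\ref{pf:causal}):

\begin{theorem}\label{thm:causal}
Each row of this mask has at most $1+dr$ nonzero entries.
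For every $n$ and every $B$-bounded input, the masked and dense causal outputs satisfy
\[
\|y^W-y\|_{\rms}\le6\,\Gamma(B)\sqrt{r/d}.
\]
\end{theorem}

Because our bounds hold on every input, the same mask can be reused in every layer.
Consider $L$ layers with $H$ heads each, causal or not.
In each head, $q_i,k_i,v_i$ are $\kappa$-Lipschitz functions of the current state $x_i$ of token $i$, and they always form a $B$-bounded input.
The next state is a function of $x_i$ and the $H$ head outputs at $i$, and it is $\kappa$-Lipschitz in each argument.
All of these functions may depend on the position and the layer, which allows for positional encodings
(proof in App.~\ref{pf:deep}):

\begin{theorem}\label{thm:deep}
Suppose that every head is restricted to a mask whose root mean square error is at most $\epsilon$ on all $B$-bounded inputs.
Then for every input sequence, the final states $\tilde x$ and $x$ of the sparse and dense networks satisfy
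\[
\|\tilde x-x\|_{\rms}\le\kappa H\epsilon\sum_{l=0}^{L-1}\Lambda^l,
\qquad
\Lambda=\kappa+4H\kappa^2(B+1)e^{2B}.
\]
\end{theorem}

For fixed $L,H,\kappa,B$ and accuracy, $O(n)$ connections therefore reproduce a dense transformer with no change in its depth, width or weights.

\section{Conclusion}

We showed that a fixed mask approximates softmax attention on all bounded inputs exactly when it approximates averaging, and that a spectral gap guarantees this with the sharp degree exponent $4/\sqrt3$.
The optimal exponent over all masks is $2$, and a deterministic construction attains it.

Two questions remain.
Theorem~\ref{thm:spectral} has the optimal power of $\epsilon$ and Theorem~\ref{thm:optimal} has the optimal exponent in $B$, but we do not have a deterministic mask with both.
Also, Theorem~\ref{thm:sharp} does not exclude that a particular algebraic family of Ramanujan graphs attains exponent $2$.

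The results have several limitations.
The exhaustive search behind Theorem~\ref{thm:optimal} is polynomial only for fixed $B$ and $\epsilon$, so for $B=\beta\log n$ that theorem is an existence statement.
The bound for deep networks grows exponentially with depth.
Finally, the guarantees concern the average token, and a small fraction of positions may have large error.

\appendix

\section{Appendix}

\subsection{Notation and definitions}\label{sec:notation}

We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix, and $*$ for the entrywise product.
For a list of vectors $x=(x_1,\dots,x_m)$, let $\|x\|_{\rms}^2=\frac1m\sum_i\|x_i\|^2$.
Logarithms are natural unless marked, and $C$ denotes an absolute constant that may change between occurrences.
Both $y_i$ and $y_i^W$ are convex combinations of the values, so they have norm at most one and $\|y_i^W-y_i\|\le2$.

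Graphs may have multiple edges.
The mask of a bipartite graph is its biadjacency matrix with the rows normalized.
A $d$-regular bipartite graph with $n\times n$ biadjacency matrix $G$ is \textbf{Ramanujan} if $\|G-dJ/n\|\le2\sqrt{d-1}$.
Such graphs exist for all $n$ and all $d\ge3$ \cite{mss}, and for fixed $d$ they can be found deterministically in time polynomial in $n$ \cite{cohen}.

Let $\mathcal G$ be the set of $a\times b$ matrices $(\langle\alpha_i,\beta_j\rangle)$ with $\|\alpha_i\|,\|\beta_j\|\le1$.
\textbf{Grothendieck's inequality}, whose real constant is less than $2$ \cite{pisier}, implies that for every $U\in\mathcal G$ there is a random pair $(x,z)\in\{\pm1\}^a\times\{\pm1\}^b$ with $U_{ij}=2\,\E x_iz_j$ for all $i,j$.

We use \textbf{Bernstein's inequality} in the following form.
Let $X_1,\dots,X_N$ be independent with $|X_l|\le Q$, let $\mu=\frac1N\sum_l\E|X_l|$, and let $0<\delta\le1/4$.
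With probability at least $1-2e^{-\ell}$,
\begin{equation}\label{eq:bernstein}
\Big|\frac1N\sum_l(X_l-\E X_l)\Big|
\le\sqrt{\frac{2Q\mu\ell}N}+\frac{4Q\ell}{3N}
\le\delta\mu+\frac{Q\ell}{\delta N}.
\end{equation}

\subsection{Proof of Lemma \ref{lem:cells}}\label{pf:cells}

We have $|\log Z(q_i)|\le B$.
Sort the queries into at most $2B+1$ classes according to $\lfloor B+\log Z(q_i)\rfloor$.
Since $Z$ is convex, any point $c$ in the convex hull of a class and any query $q$ in that class satisfy $Z(c)\le eZ(q)$.

We remove cells from each class in turn.
Let $c$ be the point of least norm in the convex hull of the remaining queries of the class.
If $c=0$, put all of them in one cell, with $t=0$ and $u=0$.
Otherwise let $t=\|c\|\le B$ and $u=c/t$.
By minimality of $c$, every remaining query has $\langle q,u\rangle\ge t$.
The next cell consists of those with $\langle q,u\rangle\le t+1$.
It has both required properties because $tu=c$.

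All queries left over have $\langle q,u\rangle>t+1$, so the next value of $t$ exceeds the current one by more than $1$.
Each class thus yields at most $B+1$ cells, and the total is at most $(2B+1)(B+1)\le2(B+1)^2$.

\subsection{Proof of Theorem \ref{thm:norm}}\label{pf:norm}

Fix a cell from Lemma~\ref{lem:cells}, with parameters $t$ and $u$.
Write $x^\perp=x-\langle x,u\rangle u$, and set
\[
s_j=\langle k_j,u\rangle,\qquad
\theta_i=\langle q_i,u\rangle-t,\qquad
R=\sqrt{B^2-t^2},\qquad
w_j=\frac{e^{ts_j}}{Z(tu)}.
\]
For $i$ in the cell we have $0\le\theta_i\le1$, $\|q_i^\perp\|\le R$, $\|k_j^\perp\|\le(1-s_j^2)^{1/2}$, and
\begin{equation}\label{eq:product}
A_{ij}=\frac{Z(tu)}{Z(q_i)}\cdot w_j\cdot e^{\theta_is_j}\cdot e^{\langle q_i^\perp,k_j^\perp\rangle}.
\end{equation}
The numbers $w_j$ have mean one.
Since $Z(tu)\ge e^{-t}$, they also satisfy $w_j\le e^{t(1+s_j)}$.

By \eqref{eq:product}, $A_{ij}\le e^{B+2}w_j$ for all $i$ in the cell.
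Averaging over $j$ and summing over the cells proves Claim~\ref{claim:envelope}, as $2e^2<15$.

For Claim~\ref{claim:gamma} we first factor the exponential kernel.
Let $c_l=((l+1)(l+2))^{-1/2}$, so that $\sum_{l\ge0}c_l^2=1$.
For $\rho>0$ and $\|x\|\le\rho$ define
\[
\alpha(x)=\bigoplus_{l\ge0}c_l\,(x/\rho)^{\otimes l},
\qquad
\beta(k)=\bigoplus_{l\ge0}\frac{(\rho k)^{\otimes l}}{c_l\,l!}.
\]
Then $\langle\alpha(x),\beta(k)\rangle=e^{\langle x,k\rangle}$ and $\|\alpha(x)\|\le1$, and
\[
\|\beta(k)\|\le\sum_{l\ge0}(l+2)\frac{(\rho\|k\|)^l}{l!}=(\rho\|k\|+2)\,e^{\rho\|k\|}.
\]
For $\rho=0$ the same bounds hold with $\alpha=\beta=1$.

Apply this to the last two factors of \eqref{eq:product}, with $\rho=1$ and $\rho=R$ respectively.
As usual for factorization norms \cite{lss}, an entrywise product is factored by taking tensor products of the vectors.
The first factor of \eqref{eq:product} is at most $e$.
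We obtain $A_{ij}=\langle\alpha_i,\beta_j\rangle$ on the cell, with
\[
\|\alpha_i\|\le1,
\qquad
\|\beta_j\|\le3e^2(B+2)\,w_j\exp\Big(R\sqrt{1-s_j^2}\Big).
\]
We bound one of the two factors $w_j$ in $\|\beta_j\|^2$ pointwise and average the other:
\[
\frac1b\sum_j\|\beta_j\|^2
\le9e^4(B+2)^2\max_{|s|\le1}\exp\Big(t(1+s)+2R\sqrt{1-s^2}\Big).
\]
Since $t^2+R^2=B^2$, the Cauchy--Schwarz inequality gives
\[
t(1+s)+2R\sqrt{1-s^2}
\le B\sqrt{(1+s)^2+4(1-s^2)}
=B\sqrt{\tfrac{16}3-3\big(s-\tfrac13\big)^2}
\le\frac{4B}{\sqrt3}.
\]
Finally, place the factorizations of different cells in orthogonal spaces.
Each query keeps its own vector, and each key receives the direct sum of its vectors.
Hence $\gamma(A)^2\le18e^4(B+2)^4e^{4B/\sqrt3}$, and $18e^4<32^2$.

\subsection{Proof of Theorem \ref{thm:spectral}}\label{pf:spectral}

For an $a\times b$ mask let $\Delta=W-J/b$, and put
\[
\xi_i(v)=\sum_j\Delta_{ij}A_{ij}v_j,
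\qquad
\xi_i(1)=\sum_j\Delta_{ij}A_{ij}.
\]
By \eqref{eq:attention}, $(1+\xi_i(1))\,y_i^W=y_i+\xi_i(v)$.
Since $\|y_i^W\|\le1$,
\begin{equation}\label{eq:normalize}
\|y_i^W-y_i\|\le\|\xi_i(v)\|+|\xi_i(1)|.
\end{equation}

The next step is the mixing argument of \cite{hss,bdm}, with vector values.
If $A_{ij}=\langle\alpha_i,\beta_j\rangle$, then $\xi_i(v)$ is the contraction of $\alpha_i$ with $\sum_j\Delta_{ij}\,\beta_j\otimes v_j$, so
\begin{equation}\label{eq:contract}
\|\xi_i(v)\|\le\|\alpha_i\|\,\Big\|\sum_j\Delta_{ij}\,\beta_j\otimes v_j\Big\|.
\end{equation}
Let $a=b=n$.
Applying $\|\Delta\|=\lambda(W)$ to each coordinate of the vectors $\beta_j\otimes v_j$, and taking the infimum over factorizations, gives
\begin{equation}\label{eq:mixing}
\|\xi(v)\|_{\rms}\le\lambda(W)\gamma(A).
\end{equation}
The same holds for $\xi(1)$, which is the case of scalar values equal to one.
The theorem follows from \eqref{eq:normalize} and Theorem~\ref{thm:norm}.

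\subsection{Proof of Theorem \ref{thm:converse}}\label{pf:converse}

A $0$-bounded input is $B$-bounded, so $\err_0(W)\le\err_B(W)$.
When all queries vanish, $y_i^W-y_i=\sum_j\Delta_{ij}v_j$.
This gives $\err_0(W)\le\lambda(W)$.
In terms of the Gram matrix $X$ of the values, it also gives
\begin{equation}\label{eq:sdp}
n\err_0(W)^2=\max\big\{\tr(\Delta^\top\Delta X)\;\big|\;X\succeq0,\ X_{jj}\le1\big\}.
\end{equation}

For $B>0$, let $\phi(x)=\bigoplus_lx^{\otimes l}/\sqrt{l!}$.
Then $\alpha_i=\phi(q_i/\sqrt B)/Z(q_i)$ and $\beta_j=\phi(\sqrt B\,k_j)$ factor $A$, with $\|\alpha_i\|\le e^{3B/2}$ and $\|\beta_j\|\le e^{B/2}$.
By \eqref{eq:contract} and \eqref{eq:sdp}, both $\|\xi(v)\|_{\rms}$ and $\|\xi(1)\|_{\rms}$ are at most $e^{2B}\err_0(W)$.
Now \eqref{eq:normalize} gives the upper bound on $\err_B(W)$.

The program \eqref{eq:sdp} is strictly feasible.
By semidefinite duality there is a diagonal matrix $Y\succeq\Delta^\top\Delta$ with $\tr Y=n\err_0(W)^2$.
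At most $\eta n$ of its entries exceed $\err_0(W)^2/\eta$.
Deleting the corresponding columns of $\Delta$ proves the last statement.

\subsection{Proof of Theorem \ref{thm:sharp}}\label{pf:sharp}

Note that $\tau\ge16$.
Let $G$ be the biadjacency matrix of the given graph.
Split the queries into $g$ groups of size $s\tau$.
Choose $g$ disjoint groups of $s$ keys.
Call these $n/\tau$ keys heavy and the other keys light.
Let $P$ be the $0$--$1$ matrix joining all queries in group $c$ to all keys in group $c$, for each $c\in[g]$.
Its row sums are $s$, and $\|P\|=s\sqrt\tau=\sqrt d$.
The mask $W=(G+P)/(d+s)$ satisfies
\[
(d+s)(W-J/n)=(G-dJ/n)+P(I-J/n),
\]
so $\lambda(W)\le3/\sqrt d$.

Let $u_0,\dots,u_g$ be orthonormal, and let $B'=\frac{3\sqrt3}4\log\tau\le B$.
Light keys equal $-u_0$ and have value $0$.
Heavy keys have value $1$.
The queries and heavy keys in group $c$ are
\[
q=B'\,\frac{u_0+\sqrt2\,u_c}{\sqrt3},
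\qquad
k=\frac{u_0+\sqrt8\,u_c}{3}.
\]
For any query, the weights $e^{\langle q,k\rangle}$ of a light key, a heavy key in another group, and a heavy key in its own group are in the ratio $1:\tau:\tau^2$.

Each output has the form $\rho/(1+\rho)$, where $\rho$ is the ratio of heavy weight to light weight.
For dense attention this ratio is
\[
\rho=\frac{(g-1)s\tau+s\tau^2}{gs(\tau-1)}
=\frac\tau{\tau-1}\Big(1+\frac{\tau-1}g\Big)\in[1,1.1].
\]
Let $h_i$ count the edges of $G$ from query $i$ to heavy keys.
The Ramanujan bound gives $\sum_i(h_i-s^2)^2\le4dn/\tau=4s^2n$.
Thus $h_i\ge s^2-4s$ for at least $3n/4$ queries.
For these queries the masked ratio satisfies
\[
\rho_i\ge\frac{\tau(s^2-4s)+s\tau^2}{d-s^2+4s}
=\frac\tau{\tau-1}\cdot\frac{1+(\tau-4)/s}{1+4/(s(\tau-1))},
\]
where $\rho_i=\infty$ is allowed.
Put $x=\tau/s\le1$.
Using $\tau\ge16$ and $g\ge60s$,
\[
\frac{\rho_i}\rho\ge\frac{1+3x/4}{(1+x/60)^2}\ge1+\frac{2x}3,
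\qquad\text{and so}\qquad
y_i^W-y_i\ge\frac{2x\rho/3}{(1+\rho)(1+5\rho/3)}\ge\frac x9.
\]
Therefore $\|y^W-y\|_{\rms}\ge\sqrt3\,x/18$.
Since $x=\tau^{3/2}/\sqrt d$ and $\tau^{3/2}\ge(16/17)^{3/2}e^{2B/\sqrt3}$, this is at least $e^{2B/\sqrt3}/(12\sqrt d)$.

\subsection{Proof of Theorem \ref{thm:lower}}\label{pf:lower}

At least $n/2$ rows of $W$ have at most $2d$ nonzero entries.
Let $S$ be a uniformly random set of $\sigma=\lceil e^{-2B}n\rceil$ keys, and let $h_i$ count the nonzero entries of row $i$ in $S$.
By Markov's inequality, each of these rows has $h_i\le4d\sigma/n$ with probability at least $1/2$.
Fix $S$ so that this bound holds for at least $n/4$ rows, and let $i$ be such a row.

Set every query to $B$, the keys in $S$ to $1$, and the other keys to $-1$.
Dense attention spreads a total mass $\theta\ge1/2$ uniformly over $S$.
Let $\pi_{ij}$ be the masked attention probabilities, and let $\theta_i=\sum_{j\in S}\pi_{ij}$.
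Give the keys in $S$ independent random signs as values, and give all other keys one further independent sign.
Then
\[
\E(y_i^W-y_i)^2=(\theta-\theta_i)^2+\sum_{j\in S}(\pi_{ij}-\theta/\sigma)^2.
\]
If $\theta_i\le1/4$, this is at least $1/16$.
Otherwise $h_i\ge1$.
The $h_i$ differences $\pi_{ij}-\theta/\sigma$ with $j\in S$ and $W_{ij}>0$ sum to at least $1/4-4d/n\ge1/8$, so their squares sum to at least $1/(64h_i)$.
Moreover, $1\le h_i\le4de^{-2B}+1/8$ implies $h_i\le5de^{-2B}$.
Averaging over the rows gives
\[
\E\|y^W-y\|_{\rms}^2\ge\frac1{1280}\min\Big\{1,\frac{e^{2B}}d\Big\}.
\]
Some choice of signs attains this bound, and $1280<36^2$.

\subsection{Proof of Theorem \ref{thm:optimal}}\label{pf:optimal}

Set
\[
\delta=\epsilon^2/292,\qquad
M=\lceil64(B+1)^2/\delta^2\rceil,\qquad
T=\lceil2B\rceil,\qquad
S=42(B+1)^2e^B.
\]
We first reduce to a finite family of tests, and then show that the inner and outer parts of Definition~\ref{def:composed} pass them.

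A \emph{labeling} of $a$ queries and $b$ keys assigns a label $x_i=(x_i',x_i'')\in\{\pm1\}^M\times\{\pm1\}^M$ to each query.
It assigns to each key a \emph{type} $(z_j,\tau_j)$, where $z_j=(z_j',z_j'')$ has the same form and $\tau_j\in\{0,\dots,T\}$.
We require that $\frac1b\sum_je^{\tau_j}\le S$.
The \emph{test matrix} of the labeling is
\[
F_{ij}=F(x_i;z_j,\tau_j)
=\min\big\{e^{4B\langle x_i',z_j'\rangle/M},\,e^{\tau_j}\big\}\cdot\clip\big(2\langle x_i'',z_j''\rangle/M\big),
\]
where $\clip$ is the projection onto $[-1,1]$.
Write $[F]_W=\frac1a\sum_{ij}W_{ij}F_{ij}$ and $[F]=\frac1{ab}\sum_{ij}F_{ij}$, and let $|F|$ be the entrywise absolute value.
We call an $a\times b$ mask \emph{good} if every test matrix satisfies
\begin{equation}\label{eq:good}
\big|[F]_W-[F]\big|\le\delta\,[\,|F|\,]+4\delta.
\end{equation}

\begin{lemma}\label{lem:tests}
If $W$ is good, then $\frac1a\sum_i\|y_i^W-y_i\|\le36\delta$ on every $B$-bounded input.
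\end{lemma}

\begin{proof}
Let $\theta=\sup_{U\in\mathcal G}|[A*U]_W-[A*U]|$.
Taking $U_{ij}=\langle u_i,v_j\rangle$, with $u_i$ a unit vector in the direction of $\xi_i(v)$, shows that $\frac1a\sum_i\|\xi_i(v)\|\le\theta$.
The same holds for $\xi(1)$.
By \eqref{eq:normalize}, it suffices to prove $\theta\le18\delta$.
Taking $U=J$ shows that $[A]_W\le1+\theta$.

Fix $U\in\mathcal G$.
Let $\tau_j$ be the least nonnegative integer with $e^{\tau_j}\ge\max_iA_{ij}$.
Then $\tau_j\le T$, and Claim~\ref{claim:envelope} of Theorem~\ref{thm:norm} gives
$\frac1b\sum_je^{\tau_j}\le1+15e(B+1)^2e^B\le S$.

We choose the remaining labels by Maurey's sampling method \cite{maurey}.
The identity
\[
\log A_{ij}=\big\langle(q_i,-\log Z(q_i)),\,(k_j,1)\big\rangle
\]
shows that $(\log A_{ij})\in2B\,\mathcal G$.
Apply Grothendieck's inequality to this matrix and to $U$, and take $M$ independent samples for each.
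This gives random labels for which $\zeta_{ij}=4B\langle x_i',z_j'\rangle/M-\log A_{ij}$ has mean zero, and $2\langle x_i'',z_j''\rangle/M$ has mean $U_{ij}$ and variance at most $4/M$.
By Hoeffding's lemma and Jensen's inequality,
\[
\E(e^{\zeta_{ij}}-1)^2\le e^{32B^2/M}-1\le64B^2/M.
\]
The two truncations in $F$ only move its factors closer to $A_{ij}$ and $U_{ij}$.
Hence
\[
\E|F_{ij}-A_{ij}U_{ij}|\le A_{ij}\,\frac{8B+2}{\sqrt M}\le\delta A_{ij}.
\]
Some labeling therefore satisfies
\[
\eta:=[\,|F-A*U|\,]_W+[\,|F-A*U|\,]\le\delta(2+\theta).
\]
For this labeling $[\,|F|\,]\le1+\eta$, so \eqref{eq:good} gives
\[
\big|[A*U]_W-[A*U]\big|\le\eta+\delta(1+\eta)+4\delta\le9\delta+2\delta\theta.
\]
Taking the supremum over $U$ and using $\delta\le1/4$ yields $\theta\le18\delta$.
\end{proof}

\begin{lemma}\label{lem:inner}
For all $a,b$ and every integer $d\ge C(B+1)M\delta^{-2}(e^{2B}+Sb/a)$, there is a good $a\times b$ mask whose entries are multiples of $1/d$.
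It can be found by a finite search.
\end{lemma}

\begin{proof}
Let each row draw $d$ keys independently and uniformly, giving weight $1/d$ to each draw.
Split a test matrix as $F=\sum_{\tau=0}^TF^\tau$, where $F^\tau$ keeps the columns with $\tau_j=\tau$ and is zero elsewhere.
There are at most $s_\tau=\min\{b,Sbe^{-\tau}\}$ such columns.
The number of possible matrices $F^\tau$ is thus at most
\[
(eb/s_\tau)^{s_\tau}\,4^{M(a+s_\tau)}\le e^{3M(a+s_\tau)},
\]
where we used $b/s_\tau\le e^\tau$ and $T+1\le M$.

Apply \eqref{eq:bernstein} to each of these matrices, with $N=ad$, $Q=e^\tau$ and $\ell=4M(a+s_\tau)$.
The total failure probability is at most $2(T+1)e^{-M}<1$.
So for some choice of the draws, all of them satisfy
\[
\big|[F^\tau]_W-[F^\tau]\big|
\le\delta\,[\,|F^\tau|\,]+\frac{4M\,(e^{2B+1}a+Sb)}{\delta ad}.
\]
Summing over $\tau$ gives \eqref{eq:good} with $\delta$ in place of $4\delta$.
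There are finitely many masks and tests, and this slack lets us check the inequalities in finite precision.
\end{proof}

For the outer part, let $\Theta=4^M(T+1)$ be the number of types, and set
\[
\ell=\log(8\Theta e^T/\delta)=O(M),\qquad
D=\lceil S\ell/\delta^2\rceil,\qquad
K=\lceil32\Theta e^{3T}/\delta^3\rceil.
\]
Take the graph $G$ in Definition~\ref{def:composed} to be Ramanujan.
Let $W^{\mathrm{out}}$ be the $g\times n$ mask in which each hub gives equal weight to the entries of its list.

\begin{lemma}\label{lem:outer}
The mask $W^{\mathrm{out}}$ is good.
\end{lemma}

\begin{proof}
Fix a labeling.
For each possible type $(z,\tau)$, consider the function $f(h)=F(x_h;z,\tau)$ on the hubs.
It is bounded by $e^\tau$.
Let $m(f)$ be its mean over all hubs, and let $m_j(f)$ be its mean over the $D$ hubs of key $j$.

A uniformly random key consists of a uniformly random site and $D$ independent edges at that site.
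By the Ramanujan bound and Chebyshev's inequality, the means of $f$ and $|f|$ over the $K$ neighbors of the site are within $\delta$ of $m(f)$ and $m(|f|)$, except with probability $8e^{2T}/(\delta^2K)$.
Conditionally on such a site, \eqref{eq:bernstein} gives
\begin{equation}\label{eq:key}
|m_j(f)-m(f)|\le\delta\,m(|f|)+2\delta+\frac{e^\tau\ell}{\delta D},
\end{equation}
except with probability $2e^{-\ell}$.
By a union bound, all but a fraction $\delta e^{-T}/2$ of the keys satisfy \eqref{eq:key} for every type.
In particular, they satisfy it for their own type.

Let $f_j$ be the function for the type of key $j$.
Then $[F]_{W^{\mathrm{out}}}-[F]=\frac1n\sum_j(m_j(f_j)-m(f_j))$.
The exceptional keys contribute at most $\delta$ in absolute value.
The others contribute at most $\delta\,[\,|F|\,]+2\delta+S\ell/(\delta D)$, and the last term is at most $\delta$.
\end{proof}

We now finish the proof of the theorem.
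Let $a=K^D$, and suppose first that $a$ divides $n$.
Take $W^{\mathrm{in}}$ from Lemma~\ref{lem:inner} with $b=Da$, and let $W$ be the composed mask.
The number of nonzero entries in each row is
\[
O\big((B+1)M\delta^{-2}(e^{2B}+SD)\big)
=O\big((B+1)M^2S^2\delta^{-4}\big)
=O\big((B+1)^9\delta^{-8}e^{2B}\big).
\]

Given an input, let $y_i'$ be the dense attention of query $i$ over the list of its hub.
Lemma~\ref{lem:tests}, applied to $W^{\mathrm{in}}$ at each hub, shows that the mean of $\|y_i^W-y_i'\|$ is at most $36\delta$.
Next, for each $p\in[a]$, the $p$-th queries of the $g$ hubs and all $n$ keys form an input for $W^{\mathrm{out}}$.
Its masked outputs are the corresponding $y_i'$, and its dense outputs are the corresponding $y_i$.
By Lemmas~\ref{lem:tests} and \ref{lem:outer}, the mean of $\|y_i'-y_i\|$ is also at most $36\delta$.
The mean error of $W$ is therefore at most $72\delta$.

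Now let $n$ be arbitrary.
If $n<ae^{2B}/\delta$, use the $n\times n$ mask of Lemma~\ref{lem:inner}.
Otherwise, append fewer than $a$ copies of the first token so that $a$ divides the length, and build the composed mask.
Discard the rows of the copies, and add their columns to the first column.
The copies receive at most $ae^{2B}/n\le\delta$ of the dense attention of any query, so they change each dense output by at most $2\delta$.
The length has at most doubled, so the mean error is at most $146\delta$.

In all cases $\|y_i^W-y_i\|\le2$ gives $\|y^W-y\|_{\rms}^2\le292\delta=\epsilon^2$.
The size of the exhaustive search is bounded in terms of $B$ and $\epsilon$, and $G$ is computed by \cite{cohen}.

\subsection{Proof of Theorem \ref{thm:causal}}\label{pf:causal}

Each position uses at most $r$ intervals, which gives the bound on the row supports.
We may assume $d\ge e^{2B}$, since otherwise the error bound exceeds $2$.
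Extend the input to length $n'<2n$, a power of two, keeping it $B$-bounded.
This does not change the first $n$ outputs.

Let $p_{ij}\le e^{2B}/(i+1)$ be the dense causal attention probabilities, and let $\widetilde W_{ij}$ be the mask weights before normalization.
Inequality \eqref{eq:normalize} holds, with the same proof, for
$\xi_i(v)=\sum_{j\le i}(\widetilde W_{ij}-1)p_{ij}v_j$.
The term $j=i$ vanishes.
The intervals that position $i$ does not use contain at most $2^{1-r}i\le i/d$ keys, so they contribute a vector of norm at most $e^{2B}/d$.

A used interval $I_s(i)$ contributes $\omega_{i,s}\xi_{i,s}(v)$, where $\omega_{i,s}=\sum_{j\in I_s(i)}p_{ij}$.
Here $\xi_{i,s}(v)$ is the deviation from App.~\ref{pf:spectral} for the mask $W^{(s)}$, applied to the keys in $I_s(i)$ and the queries in the next dyadic interval of length $2^s$.
Since $\sum_s\omega_{i,s}\le1$,
\[
\Big\|\sum_s\omega_{i,s}\xi_{i,s}(v)\Big\|^2\le\sum_s\|\xi_{i,s}(v)\|^2.
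\]
The positions in $[2^m,2^{m+1})$ use at most $r$ values of $s$ in total.
For each value, the positions using it form a disjoint union of dyadic intervals of length $2^s$.
On each of these intervals, \eqref{eq:mixing} and Theorem~\ref{thm:norm} give $\sum_i\|\xi_{i,s}(v)\|^2\le2^s\cdot4\Gamma(B)^2/d$.
The sum over all $i$ and $s$ is thus at most $4rn'\Gamma(B)^2/d$.

The same bounds hold for $\xi(1)$.
Over the first $n$ positions we obtain
\[
\|y^W-y\|_{\rms}
\le2\Big(\Gamma(B)\sqrt{\frac{8r}d}+\frac{e^{2B}}d\Big)
\le6\,\Gamma(B)\sqrt{\frac rd},
\]
where the last step uses $e^{2B}/d\le e^B/\sqrt d\le\Gamma(B)/(128\sqrt d)$.

\subsection{Proof of Theorem \ref{thm:deep}}\label{pf:deep}

The segment between two $B$-bounded inputs consists of $B$-bounded inputs.
Differentiating dense attention along it gives
\[
\dot y_i=\sum_jp_{ij}\dot v_j+\sum_jp_{ij}\big(\langle\dot q_i,k_j\rangle+\langle q_i,\dot k_j\rangle\big)(v_j-y_i),
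\]
where $p_{ij}$ are the attention probabilities.
Hence
\[
\|\dot y_i\|\le2\|\dot q_i\|+\sum_jp_{ij}\big(\|\dot v_j\|+2B\|\dot k_j\|\big).
\]
The matrix $(p_{ij})$ is entrywise at most $e^{2B}J/n$, or in the causal case at most $e^{2B}$ times the matrix of prefix averages.
The latter has norm at most $2$ by Hardy's inequality, so $\|(p_{ij})\|\le2e^{2B}$ in both cases.
A dense head is therefore a $4\kappa(B+1)e^{2B}$-Lipschitz function of the token states in the norm $\|\cdot\|_{\rms}$.

Let $E_l$ be the root mean square distance between the sparse and dense states after $l$ layers.
Compare each sparse head first with the dense head on the sparse states, and then with the dense head on the dense states.
This gives
\[
E_l\le\kappa E_{l-1}+\kappa H\big(\epsilon+4\kappa(B+1)e^{2B}E_{l-1}\big)=\Lambda E_{l-1}+\kappa H\epsilon.
\]
Since $E_0=0$, the result follows by induction.

\end{document}
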